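# Replicable Learning of Large-Margin Halfspaces with Nonnegative and Semidefinite Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kalavasis, Karbasi, Larsen, Velegkas, and Zhou (ICML 2024) showed that halfspaces with margin $\tau$ can be learned $\rho$-replicably to error $\epsilon$ from $\tilde O(\epsilon^{-1}\tau^{-4}\rho^{-2})$ examples in any dimension, by an algorithm that outputs a halfspace. We ask whether the output can also respect a constraint satisfied by the target's weights. Without replicability, every convex cone constraint is free. With replicability it is not, and we determine its cost, up to logarithmic factors, for the cones of linear and semidefinite programming in high dimension.

For nonnegative weights the sample complexity is $\tilde\Theta(\epsilon^{-2}\tau^{-4}\rho^{-2})$. It is still independent of the dimension, but the linear dependence on $1/\epsilon$ is lost, although the data are noiseless. For positive semidefinite $d\times d$ weight matrices it is $\tilde\Theta(d\,\epsilon^{-1}\tau^{-2}\rho^{-2})$, which grows as the square root of the number of weights. Both results are cases of one formula for block-diagonal cones. We also give a polynomial-time algorithm for nonnegative weights with dimension-independent sample complexity.

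## 1 Introduction

A learning algorithm is replicable if a second team, given the first team's random seed but none of its data, obtains exactly the same model. Impagliazzo, Lei, Pitassi, and Sorrell formalized this as follows.

**Definition 1.1 (Replicability [ILPS22]).** An algorithm $\mathcal A$ using $n$ examples and a seed $r$ is *$\rho$-replicable* if, for every distribution $\mathcal D$ and independent samples $S,S'\sim\mathcal D^n$,
$$\Pr_{S,S',r}[\mathcal A(S,r)\ne\mathcal A(S',r)]\le\rho .$$

Kalavasis et al. [KKL+24] gave replicable learners for large-margin halfspaces with two attractive features. Their sample complexity does not depend on the dimension, and they are proper.

In many applications, however, only some weight vectors are acceptable. A score that must be monotone in its features needs nonnegative weights. In large-margin metric learning [SSN04, WS09] the weights form a matrix, which defines a distance only if it is positive semidefinite. In both cases the acceptable weights form a convex cone.

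**Definition 1.2 (Margin in a Cone).** Let $C$ be a closed convex cone in a finite-dimensional Euclidean space $E$. A distribution $\mathcal D$ on $(E\setminus\{0\})\times\{\pm1\}$ has *margin $\tau$ in $C$* if some unit vector $w^\star\in C$ satisfies $y\langle w^\star,x\rangle/\|x\|\ge\tau$ almost surely.

The error of a vector $v$ is $\Pr_{\mathcal D}[y\langle v,x\rangle\le0]$. A *replicable learner for $C$* is a $\rho$-replicable algorithm whose output always lies in $C$ and, whenever $\mathcal D$ has margin $\tau$ in $C$, has error at most $\epsilon$ with probability at least $1-\rho$. We write $n(C)$ for the least sample size of such a learner.

Without replicability the cone plays no role: the SVM constrained to $C$ needs $\tilde O(\epsilon^{-1}\tau^{-2})$ examples, by the usual margin bound [GKL20]. The algorithms of [KKL+24], in contrast, return a combination of a few random Gaussian directions, which need not be close to $C$. One can run a finite-class learner [BGH+23, Zha26] on a net of $C$, but the resulting bound is quadratic in the dimension. This raises our question:

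> *How many examples does a replicable large-margin learner need if its weights must be nonnegative, or positive semidefinite?*

| Constraint | Result | Samples | Remarks |
|---|---|---|---|
| **Prior work** | | | |
| None | [KKL+24] | $\epsilon^{-1}\tau^{-7}\rho^{-2}$ or $\epsilon^{-2}\tau^{-6}\rho^{-2}$ | polynomial time |
| None | [KKL+24] | $\epsilon^{-1}\tau^{-4}\rho^{-2}$ | |
| $N$ nonnegative weights | [BGH+23, Zha26] on a net | $N^2\epsilon^{-1}\rho^{-2}$ | |
| Semidefinite, $d\times d$ | [BGH+23, Zha26] on a net | $d^4\epsilon^{-1}\rho^{-2}$ | |
| **This work** | | | |
| $N$ nonnegative weights | Theorem 1.4 | $\epsilon^{-3}\tau^{-6}\rho^{-2}$ | polynomial time |
| $N$ nonnegative weights | Theorems 1.5, 1.7 | $\epsilon^{-2}\tau^{-4}\rho^{-2}$ | optimal for large $N$ |
| Semidefinite, $d\times d$, large $d$ | Theorems 1.6, 1.7 | $d\,\epsilon^{-1}\tau^{-2}\rho^{-2}$ | optimal |

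*Table 1: Replicable learning of large-margin halfspaces, ignoring logarithmic factors.*

Matrices carry the Frobenius norm. Let $C_{d,N}$ be the orthogonal product of $N$ copies of the cone of positive semidefinite $d\times d$ matrices. Thus $C_{1,N}=\mathbb R^N_+$, and $C_{d,1}$ is the semidefinite cone.

Throughout, $\epsilon,\tau,\rho\in(0,1/2)$ and $L=\log(d/(\epsilon\tau\rho))$. In our bounds, tildes hide powers of $L$ and no dependence on $N$. The letters $c$ and $K$ denote sufficiently small and sufficiently large absolute constants, which may differ between occurrences.

### 1.1 Our Contribution

Our main result answers the question in all five parameters, once the dimension is large compared with $1/\tau$.

**Theorem 1.3 (Sample Complexity).** *Let $\epsilon,\tau,\rho\le c$, and suppose that $N\ge KL\tau^{-2}$ or $Nd\ge KL\tau^{-8}$. Then*
$$n(C_{d,N})=\tilde\Theta\!\left(\frac{d\,M}{\epsilon\tau^2\rho^2}\right),\qquad\text{where}\quad M=\min\left\{N,\ \frac{\sqrt N}{\tau},\ \frac1{\epsilon\tau^2}\right\}.$$

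Informally, the data can force an accurate classifier to use $M$ blocks, and to commit to about $d$ bits in each. The non-replicable sample complexity is multiplied by this number of bits and by $\rho^{-2}$.

For nonnegative weights, the bound rises from $\epsilon^{-1}\tau^{-4}\rho^{-2}$ at $N\approx\tau^{-2}$ to $\epsilon^{-2}\tau^{-4}\rho^{-2}$ at $N=(\epsilon\tau)^{-2}$, and then stops growing. The unconstrained learner of [KKL+24] works on the same distributions, so the extra factor $1/\epsilon$ is due to the constraint on the output alone.

We give three algorithms and a lower bound. The first algorithm is the simplest.

**Theorem 1.4 (Efficient Algorithm for Nonnegative Weights).** *There is a replicable learner for $\mathbb R^N_+$ that uses $\tilde O(\epsilon^{-3}\tau^{-6}\rho^{-2})$ examples and runs in expected time $\mathrm{poly}(N,1/\epsilon,1/\tau,1/\rho)$ in real arithmetic.*

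It replaces the random projection of [KKL+24] by a sampling of coordinates, which preserves signs. The next two algorithms attain the optimal sample complexity, but we claim no polynomial bound on their running time.

**Theorem 1.5 (Products of Cones).** *Let $C=C_1\times\dots\times C_N$ be an orthogonal product. Suppose each $C_i$ is a semidefinite cone of order at most $d$, or an arbitrary closed convex cone in a space of dimension at most $d$. Then*
$$n(C)=\tilde O\!\left(\frac{d}{\epsilon\tau^2\rho^2}\cdot\min\left\{\frac1{\tau^2}+\frac{\sqrt N}{\tau},\ \frac1{\epsilon\tau^2}\right\}\right).$$

This covers any mixture of sign constraints, second-order cones, and semidefinite cones.

**Theorem 1.6 (Semidefinite Weights).** *For all $d$ and $N$,*
$$n(C_{d,N})=\tilde O\!\left(\frac{Nd+\sqrt{Nd}\,\tau^{-4}}{\epsilon\tau^2\rho^2}\right).$$

Like the efficient algorithms of [KKL+24], ours solve a convex problem and then round with shared randomness. Rounding inside a cone is most unstable near its boundary. We therefore design the two steps together, using a regularizer whose curvature dominates the instability of the rounding. The solution then varies little in the directions to which the rounding is sensitive.

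**Theorem 1.7 (Lower Bound).** *If $\epsilon,\tau,\rho\le c$ and $Nd^2\ge KL\tau^{-2}$, then*
$$n(C_{d,N})\ge\frac{c\,d\,M}{\epsilon\tau^2\rho^2\log^2(1/(\epsilon\tau))}.$$
*This holds even if replicability is required only on distributions with margin $\tau$ in $C_{d,N}$, and accuracy only with probability $9/10$.*

The hard distributions contain two kinds of examples. The rare ones reward correlation with a hidden Gaussian vector and penalize the trace. The common ones reveal nothing, but force the trace to be spread over $M$ blocks. Inside the cone the trace bounds the norm, so each fixed classifier is accurate for only an $\exp(-\tilde\Omega(dM))$ fraction of hidden vectors. Gaussian isoperimetry then yields the bound.

*Proof of Theorem 1.3.* Theorem 1.7 gives the lower bound. If $N\ge\tau^{-2}$, Theorem 1.5 gives the upper bound. Otherwise $M=N$ and $Nd\ge\tau^{-8}$, and Theorem 1.6 gives it. ∎

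### 1.2 Related Work

Our algorithms combine several known ingredients. Sampling coordinates in proportion to their squares is a standard estimator of inner products [CHW12], and it has been coordinated through shared randomness in sketching [DFM+24]. Replacing a vector by an average of random atoms is Maurey's method [Pis81], and Gaussian rank reduction of semidefinite matrices appears in [SYZ08].

The regularizers are also familiar: $q$-norms with $q$ near $1$ come from online learning [Gen03, KST12], and barriers are related to exponential families in [BE15]. The stability argument follows [BE02], with the self-bounding property of smooth losses used as in [SST10]. Our contribution on this side is to match the regularizer to the rounding.

**Replicability.** Bun et al. [BGH+23] learn a finite class $\mathcal H$ in the realizable setting from $\tilde O(\epsilon^{-1}\rho^{-2}\log^2|\mathcal H|)$ examples. Larsen et al. [LMPS26] proved a lower bound close to $\log^{3/2}|\mathcal H|$, and Zhang [Zha26] determined the worst-case rate, in which the exponent is two.

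The last step of our lower bound follows this line of work. Hopkins et al. [HIK+24] connected replicability to isoperimetry. Resampling the target given the data is used in [LMPS26], and [Zha26] combines it with Borell's inequality and separates failures of accuracy from failures of replication as we do. The hard distributions and Lemma 6.2 are the new parts.

**Large-Margin Halfspaces.** Dimension-independent learners are known under differential privacy [NUZ20] as well as replicability [KKL+24]. The list replicability number, however, grows with the dimension [BHH+25]. Closest in spirit to our work is that of Ghazi et al. [GKMN21], who show that private learners need dimension-dependent samples if their output must be adversarially robust. We ask only for small classification error. We know of no earlier study of replicable margin learning under cone constraints.

## 2 The Main Tool: Regularized Rounding Schemes

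For a differentiable convex function $R$, write
$$B_R(\pi,\pi')=\langle\nabla R(\pi)-\nabla R(\pi'),\,\pi-\pi'\rangle .$$

**Definition 2.1 (Rounding Scheme).** A *rounding scheme of cost $\kappa\ge1$* for $C$ consists of a finite-dimensional compact convex set $\mathcal P$, a linear map $\pi\mapsto w(\pi)\in E$, a convex function $R:\mathcal P\to[0,\kappa]$ that is differentiable in a neighborhood of $\mathcal P$, and a randomized map $V(\pi,r)\in C$, with the following properties.

- **(R1)** For every unit $w^\star\in C$, some $\pi\in\mathcal P$ has $\|w(\pi)-w^\star\|\le\tau/2$.
- **(R2)** For every $\pi\in\mathcal P$ and unit $z\in E$, $\ \Pr_r[\,|\langle V(\pi,r)-w(\pi),z\rangle|\ge\tau/4\,]\le\epsilon/8$.
- **(R3)** For all $\pi,\pi'\in\mathcal P$, $\ \Pr_r[V(\pi,r)\ne V(\pi',r)]\le\sqrt{B_R(\pi,\pi')}$.

Properties (R2) and (R3) correspond to the two properties of Alon–Klartag rounding used in [KKL+24]. The difference is that stability is measured by $R$ instead of a fixed norm.

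**Lemma 2.2 (Rounding Implies Learning).** *Given a rounding scheme of cost $\kappa$ for $C$, Algorithm 1 is a replicable learner for $C$ with $O(\kappa\,\epsilon^{-1}\tau^{-2}\rho^{-2}\log^2(1/\rho))$ examples.*

To state the algorithm, put $z=yx/\|x\|$, $\ \ell(u)=(1-2u/\tau)_+^2$, and $\lambda=\epsilon/128$. Define
$$\mathcal L_{\mathcal D}(w)=\mathbf E\,\ell(\langle w,z\rangle),\qquad F_{\mathcal D}(\pi)=\mathcal L_{\mathcal D}(w(\pi))+\lambda\|w(\pi)\|^2+\frac{\lambda}{\kappa}R(\pi).$$
Let $\mathcal L_S$ and $F_S$ be the empirical versions.

> **Algorithm 1: Learning from a rounding scheme**
> 1. Set $T=\lceil\log_2(2/\rho)\rceil$ and $n=\lceil K\kappa T^2\epsilon^{-1}\tau^{-2}\rho^{-2}\rceil$.
> 2. Draw $\vartheta_1\sim U[5\lambda,6\lambda]$, $\vartheta_2\sim U[\epsilon/2,\epsilon]$, and seeds $r_1,\dots,r_T$, independently (shared randomness).
> 3. Draw a sample $S$ of size $n$, and let $\pi_S$ minimize $F_S$ over $\mathcal P$.
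> 4. If $F_S(\pi_S)>\vartheta_1$, return $0$.
> 5. Return the first $V(\pi_S,r_j)$ whose error on $S$ is at most $\vartheta_2$, or $0$ if there is none.

Step 4 ensures replicability on distributions that have no margin. Lemma 2.2 is proved in Appendix B. Each of the next three sections constructs a rounding scheme and inserts it into Algorithm 1.

## 3 Replicably Learning with Nonnegative Weights: Algorithm 2

This section proves Theorem 1.4.

**Description of Algorithm 2.** Let $\mathcal P=\{w\in\mathbb R^N_+:\|w\|\le1\}$, with the identity as the linear map. Put $m=K\epsilon^{-1}\tau^{-2}\log(1/(\epsilon\tau))$ and $R(w)=2m^2\|w\|^2$.

> **Algorithm 2: Rounding in the orthant**
> 1. Draw independent unit-rate Poisson processes $\Pi_1,\dots,\Pi_N$ on $(0,m]$ (shared randomness).
> 2. Return the vector $V$ with $\displaystyle V_i=\sum_{u\in\Pi_i,\ u\le mw_i^2}\frac1{2\sqrt{mu}}$.

**Correctness of Algorithm 2.** Property (R1) is immediate. For (R2), note first that
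$$\mathbf EV_i=\int_0^{mw_i^2}\frac{du}{2\sqrt{mu}}=w_i .$$
Fix a unit vector $z$. Let $V'$ be obtained by ignoring the points of $\Pi_i$ below $b_i=\epsilon z_i^2/16$. Then $\Pr[V'\ne V]\le\sum_ib_i=\epsilon/16$. Also $0\le w_i-\mathbf EV'_i\le\sqrt{b_i/m}$, so $|\langle\mathbf EV'-w,z\rangle|\le1/(4\sqrt m)\le\tau/8$.

By Jensen's inequality with weights $z_i^2$,
$$\operatorname{Var}\langle V',z\rangle\le\sum_{i:\,z_i\ne0}\frac{z_i^2}{4m}\log\Big(1+\frac{mw_i^2}{b_i}\Big)\le\frac{\log(1+16m/\epsilon)}{4m}.$$
By Chebyshev's inequality and the choice of $m$, $\langle V',z\rangle$ deviates from its mean by $\tau/8$ or more with probability at most $\epsilon/16$. This proves (R2).

**Replicability of Algorithm 2.** The roundings of $w$ and $w'$ agree unless some $\Pi_i$ has a point between $mw_i^2$ and $m(w'_i)^2$. This has probability at most
$$m\sum_i|w_i^2-(w'_i)^2|\le2m\|w-w'\|=\sqrt{B_R(w,w')}.$$

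**Sample Complexity & Running Time of Algorithm 2.** The cost is $2m^2$, so Lemma 2.2 gives $\tilde O(\epsilon^{-3}\tau^{-6}\rho^{-2})$ examples.

The function $F_S$ is $2\lambda$-strongly convex, and it is $O(\tau^{-2})$-smooth and $O(\tau^{-2})$-Lipschitz on $\mathcal P$. Projected gradient descent therefore finds a feasible point within any inverse-polynomial distance $\iota$ of $\pi_S$ in polynomial time. Using that point changes the output with probability $O(\iota/(\lambda\tau^2)+Tm\iota)$. For suitable $\iota$ this is at most $\rho/4$, which Appendix B allows for. Each rounding generates $Nm$ points in expectation. ∎

## 4 Replicably Learning in Products of Cones: Algorithm 3

This section proves Theorem 1.5. We first represent each factor by a finite set of atoms. The point is that a semidefinite cone of dimension about $d^2/2$ needs only $\exp(\tilde O(d))$ atoms. The proof is in Appendix C.

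**Lemma 4.1 (Atoms).** *There is $k=O(d\log(d/\tau))$, $k\ge1$, such that each factor $C_i$ contains a finite set $U_i$ with the following property. For every $w\in C_i$ with $\|w\|\le1$, there is a probability vector $p$ on $U_i$ with $\|\sum_up_uu-w\|\le\tau/4$ and*
$$p_u\ge e^{-k}\ \text{ for all }u\in U_i,\qquad\sum_up_u\,e^{|\langle u,z\rangle|/11}\le4\ \text{ for all }\|z\|\le1.\tag{1}$$

**Description of Algorithm 3.** A parameter is an array $\pi=(\pi_{iu})_{i\le N,\,u\in U_i}$. Write $\pi_i$ for its $i$-th row and $a_i=\sum_u\pi_{iu}$. Let $\mathcal P$ consist of the arrays such that $\sum_ia_i^2\le2$ and, for every $i$, $a_i\ge N^{-1/2}$ and $\pi_i/a_i$ satisfies (1). After multiplication by $a_i$, the conditions (1) are linear. Hence $\mathcal P$ is compact and convex, and its elements have positive entries.

Regarding each $C_i$ as a subset of $C$, define
$$w(\pi)=\sum_{i,u}\pi_{iu}\,u,\qquad\Psi(\pi)=\frac12\sum_i\|\pi_i\|_q^2,\qquad q=1+\frac1k .$$
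The regularizer will be a multiple of $\Psi$. Let $\varphi(x)=\sqrt{3/2}\,(1-|x-1|)_+$, so that $\varphi^2$ is a probability density on $[0,2]$ with mean $1$. Finally, put
$$m=K\min\Big\{\Big(\frac1{\tau^2}+\frac{\sqrt N}\tau\Big)\log\frac1\epsilon,\ \frac1{\epsilon\tau^2}\Big\}.$$

> **Algorithm 3: Rounding in a product of cones**
> 1. By correlated sampling (Lemma A.1), draw a Poisson process on triples $(i,u,t)$ with $t>0$, of intensity $f_\pi(i,u,t)=m\,a_i^2\,\pi_{iu}\,\varphi(a_it)^2$ (shared randomness).
> 2. Return $V=\frac1m\sum t\,u$, summed over the points of the process.

Block $i$ is sampled $ma_i^2$ times on average, with weight $t\approx1/a_i$. The weight is randomized because $a_i$ differs slightly between two executions.

**Correctness of Algorithm 3.** For (R1), let $w^\star=(w^\star_i)$ be a unit vector in $C$, and put $a_i=(\|w_i^\star\|^2+1/N)^{1/2}$. Apply Lemma 4.1 to $w_i^\star/a_i$ and let $\pi_i=a_ip$. Then $\pi\in\mathcal P$, and $\|w(\pi)-w^\star\|\le\sqrt2\,\tau/4$.

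For (R2), fix a unit vector $z=(z_i)$ and let $g(i,u,t)=t\langle u,z_i\rangle/m$. Then $\langle V,z\rangle$ is the sum of $g$ over the process, and its mean is $\int gf_\pi=\langle w(\pi),z\rangle$. For integers $j\ge2$, substituting $x=a_it$ gives
$$\int|g|^jf_\pi\le2^jm^{1-j}\sum_ia_i^{2-j}\sum_u\frac{\pi_{iu}}{a_i}|\langle u,z_i\rangle|^j .$$
By (1), the inner sum is at most $4\,j!\,11^j\|z_i\|^j$. Since $a_i\ge N^{-1/2}$ and $\sum_i\|z_i\|^j\le1$,
$$\int|g|^jf_\pi\le\frac{j!}2\cdot\frac{8\cdot22^2}m\cdot\Big(\frac{22\sqrt N}m\Big)^{j-2}.$$
By Lemma A.2 and Chebyshev's inequality, the probability in (R2) is at most
$$\min\Big\{2\exp\Big(-c\min\Big\{m\tau^2,\frac{m\tau}{\sqrt N}\Big\}\Big),\ O\Big(\frac1{m\tau^2}\Big)\Big\}\le\frac\epsilon8 .$$

**Replicability of Algorithm 3.** We compare both the curvature of $\Psi$ and the speed of $\sqrt{f_\pi}$ with the quadratic form
$$G_\pi(h)=\sum_ia_i\sum_u\frac{h_{iu}^2}{\pi_{iu}}.$$

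The Hessian of $\frac12\|\pi_i\|_q^2$ in direction $h_i$ equals
$$(q-1)\|\pi_i\|_q\sum_u\Big(\frac{\pi_{iu}}{\|\pi_i\|_q}\Big)^{q-1}\frac{h_{iu}^2}{\pi_{iu}}\;+\;(2-q)\|\pi_i\|_q^{2-2q}\Big(\sum_u\pi_{iu}^{q-1}h_{iu}\Big)^2 .$$
The second term is nonnegative. From $\pi_{iu}\ge e^{-k}a_i$ we get $(\pi_{iu}/a_i)^{q-1}\ge1/e$, and hence $a_i/e\le\|\pi_i\|_q\le a_i$. Therefore
$$\nabla^2\Psi(\pi)[h,h]\ge\frac{G_\pi(h)}{e^2k}.\tag{2}$$

Next let $\dot a_i=\sum_uh_{iu}$. By Cauchy–Schwarz, $\sum_i\dot a_i^2\le G_\pi(h)$. The derivative of $\sqrt{f_\pi}=\sqrt{m\pi_{iu}}\,a_i\varphi(a_it)$ in direction $h$ is, almost everywhere,
$$\sqrt m\,\frac{h_{iu}}{2\sqrt{\pi_{iu}}}\,a_i\varphi(a_it)\;+\;\sqrt{m\pi_{iu}}\;\dot a_i\big(\varphi(a_it)+a_it\,\varphi'(a_it)\big).$$
The first summand has squared $L_2$ norm $mG_\pi(h)/4$. The second has squared norm $m\sum_i\dot a_i^2\int(\varphi(x)+x\varphi'(x))^2dx=O(mG_\pi(h))$.

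Take $h=\pi'-\pi$ and integrate along the segment from $\pi$ to $\pi'$, which is justified because $\varphi$ is Lipschitz. By Cauchy–Schwarz and (2), for an absolute constant $K_1\ge1$,
$$\big\|\sqrt{f_\pi}-\sqrt{f_{\pi'}}\big\|_2^2\le K_1mk\int_0^1\nabla^2\Psi(\pi+xh)[h,h]\,dx=K_1mk\,B_\Psi(\pi,\pi').$$
By Lemmas A.1 and A.2, the two roundings differ with probability at most $2\|\sqrt{f_\pi}-\sqrt{f_{\pi'}}\|_2$. So (R3) holds with $R=4K_1mk\,\Psi$.

**Sample Complexity of Algorithm 3.** On $\mathcal P$ we have $\Psi\le\frac12\sum_ia_i^2\le1$, so the cost is $O(mk)$. Lemma 2.2 gives Theorem 1.5. ∎

## 5 Replicably Learning with Semidefinite Weights: Algorithm 4

This section proves Theorem 1.6. It suffices to treat $N=1$. For general $N$, view the examples as block-diagonal matrices of order $Nd$ and return the diagonal blocks of the output. These blocks are positive semidefinite, and the predictions do not change.

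**Description of Algorithm 4.** Put $\eta=\tau/(16\sqrt d)$, $\ \beta=c\tau/\log(1/\epsilon)$, and $m=\lceil K\tau^{-2}\log(1/\epsilon)\rceil$. Let $\mathcal P=\{W:W\succeq\eta I,\ \|W\|\le2\}$, with the identity as the linear map, and let
$$R(W)=\frac12\log\det(2W^{-1})+\frac m{2\eta\beta}\|W\|^2 .$$

We split $W$ into a part with small eigenvalues and a remainder. The first part is expensive to sample replicably, but one Gaussian vector represents it well enough. The remainder needs many vectors, each of which is cheap.

> **Algorithm 4: Rounding in the semidefinite cone**
> 1. Set $A=(W^{-1}+\beta^{-1}I)^{-1}$ and $P=W(W+\beta I)^{-1/2}$, so that $W=A+P^2$.
> 2. Draw independent $g_1,\dots,g_m\sim\mathcal N(0,I)$ (shared randomness).
> 3. By one application of correlated sampling (Lemma A.1), draw $(\xi_0,\dots,\xi_m)$ from $\mathcal N(0,A)\otimes\bigotimes_{j=1}^m\mathcal N(Pg_j,\eta I)$ (shared randomness).
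> 4. Return $V=\xi_0\xi_0^\top+\frac1m\sum_{j=1}^m\xi_j\xi_j^\top$.

**Correctness of Algorithm 4.** For (R1), take $W=W^\star+\eta I$.

For (R2), average over the $g_j$. The vectors $\xi_j$ are then independent centered Gaussians, with covariance $A$ for $j=0$ and $P^2+\eta I$ for $j\ge1$. Hence $\mathbf EV=W+\eta I$, which is at distance $\tau/16$ from $W$. The two covariances have operator norms at most $\beta$ and $3$.

Fix a symmetric $Z$ with $\|Z\|=1$. By Lemma A.3, each of $\xi_0^\top Z\xi_0$ and $\frac1m\sum_j\xi_j^\top Z\xi_j$ is within $\tau/16$ of its mean, except with probability $\epsilon/16$. This proves (R2).

**Replicability of Algorithm 4.** Take $W,W'\in\mathcal P$, and put $\Delta=W^{-1}-(W')^{-1}=A^{-1}-(A')^{-1}$. Given the $g_j$, the sum of the two Kullback–Leibler divergences between the laws in Step 3 is
$$\Gamma=\frac12\operatorname{tr}\big(\Delta(A'-A)\big)+\frac1\eta\sum_{j=1}^m\|(P-P')g_j\|^2 .$$

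For the first term, use $A'-A=A'\Delta A$, together with $A\preceq W$ and $A'\preceq W'$:
$$\operatorname{tr}(\Delta A'\Delta A)\le\operatorname{tr}(\Delta W'\Delta W)=\operatorname{tr}\big(\Delta(W'-W)\big)=B_{-\log\det}(W,W').$$

For the second term, $\psi(x)=x/\sqrt{x+\beta}$ is $\beta^{-1/2}$-Lipschitz on $[0,\infty)$. If $(\mu_i,u_i)$ and $(\mu'_l,u'_l)$ are the eigenpairs of $W$ and $W'$, then
$$\|P-P'\|^2=\sum_{i,l}\big(\psi(\mu_i)-\psi(\mu'_l)\big)^2\langle u_i,u'_l\rangle^2\le\frac{\|W-W'\|^2}\beta .$$

It follows that $\mathbf E\,\Gamma\le B_R(W,W')$. By Pinsker's inequality, the total variation distance between the two laws is at most $\sqrt\Gamma/2$. Lemma A.1 and Jensen's inequality now give (R3).

**Sample Complexity of Algorithm 4.** On $\mathcal P$,
$$0\le R\le\frac d2\log\frac2\eta+\frac{2m}{\eta\beta}=\tilde O\big(d+\sqrt d\,\tau^{-4}\big).$$
Lemma 2.2 gives Theorem 1.6. ∎

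## 6 The Lower Bound

This section proves Theorem 1.7. Let $\mathcal A$ be a learner as in its last sentence, using $n$ examples. We may assume $n\le d\epsilon^{-2}\tau^{-4}\rho^{-2}$, since otherwise there is nothing to prove.

**Description of the Hard Distributions.** If $d\ge2$, let $H_0$ be the space of traceless symmetric $d\times d$ matrices. If $d=1$, group the coordinates into pairs, view each pair as a diagonal $2\times2$ block, and let $H_0$ be the traceless diagonal matrices; from now on $d=2$ in this case. In both cases $D_0=\dim H_0\ge d^2/4$.

By leaving some blocks unused, and ignoring the output on them, we may assume that the number $N$ of blocks is a power of two. These changes affect only constants.

Let $H=H_0^N$ and $D=ND_0$. Let $\mathbf e_i$ be the matrix $I/\sqrt d$ in block $i$, and let $\mathbf e=N^{-1/2}\sum_i\mathbf e_i$. These are unit vectors orthogonal to $H$. Put $s=60\tau\le1$.

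Define $J$ by letting $2^{J-1}$ be the smaller of $N$ and the least power of two exceeding $(\epsilon\tau)^{-2}$. Draw a vector $\zeta\in\mathbb R^N$ as follows.

1. With probability $1/2$ set $k=N$. Otherwise choose $k$ uniformly from $\{N,N/2,\dots,N/2^{J-1}\}$.
2. Choose $\sigma\in\{0,\pm1\}^N$ uniformly among the vectors with exactly $k$ nonzero entries.
3. Let $\zeta$ be the projection of $\sigma/\sqrt k$ orthogonally to the all-ones vector.

For $\theta\in H$, the distribution $\mathcal D_\theta$ outputs $(yz,y)$, where $y$ is a uniform sign and, with $g$ a standard Gaussian in $H$,
$$z=\begin{cases}\dfrac{s\theta+g}{\sqrt D}-\dfrac s8\,\mathbf e&\text{with probability }4\epsilon\quad(\text{a signal example}),\\[2ex] s\,\mathbf e+\sum_i\zeta_i\mathbf e_i&\text{otherwise}\quad(\text{a test example}).\end{cases}$$
We draw $\theta$ from the standard Gaussian measure on $H$. The next two lemmas are proved in Appendix D.

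**Lemma 6.1 (Margin).** *Except with probability $2e^{-cD}$ over $\theta$, the distribution $\mathcal D_\theta$ is within total variation distance $2e^{-c\tau^2D}$ of a distribution with margin $\tau$ in the cone.*

**Lemma 6.2 (Test Examples Spread the Trace).** *Let $v$ lie in the cone, put $t_i=\langle v,\mathbf e_i\rangle$, and suppose that $\sum_it_i=1$. If $v$ has error at most $4\epsilon$ on test examples, then for an absolute constant $K_0$,*
$$\|t\|_2^2\le\omega:=K_0\Big(\frac1N+\frac\tau{\sqrt N}+\epsilon\tau^2\log^2\frac1{\epsilon\tau}\Big).$$

Say that $v$ *fits* $\theta$ if its error on $\mathcal D_\theta$ is less than $2\epsilon$. We have $n\le e^{4L}$, and $\tau^2D$ is a large multiple of $L$. So Lemma 6.1 implies that, for $S,S'$ drawn independently from $\mathcal D_\theta^n$ and on average over $\theta$,
$$\Pr[\mathcal A(S,r)\ne\mathcal A(S',r)]\le2\rho,\qquad\Pr[\mathcal A(S,r)\text{ does not fit }\theta]\le\tfrac1{10}+\rho .\tag{3}$$

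**Each Output Fits Few Distributions.** Suppose that $v$ lies in the cone and fits $\theta$. Then $v\ne0$, so we may scale it to have $\sum_it_i=1$. Its error on test examples is at most $4\epsilon$. The Frobenius norm of a positive semidefinite matrix is at most its trace, so Lemma 6.2 gives
$$\|v\|\le\sqrt d\,\|t\|_2\le\sqrt{d\omega}.$$

The error of $v$ on signal examples is less than $1/2$. As $g$ is symmetric, this forces
$$\langle v,\theta\rangle>\frac{\sqrt D}8\langle v,\mathbf e\rangle=\frac{\sqrt{D_0}}8\ge\frac d{16}.$$

Write $\bar\Phi$ for the upper tail of the standard Gaussian. The two displays show that, for every fixed $v$ in the cone,
$$\Pr_\theta[v\text{ fits }\theta]\le\bar\Phi(a),\qquad a=\frac1{16}\sqrt{\frac d\omega}.\tag{4}$$
Since $Nd^2$ is large and $\epsilon,\tau$ are small, $a\ge2$. In particular $2\bar\Phi(a)\le\bar\Phi(a/2)$.

**Replicability Requires Many Examples.** Let $v_r(\theta)$ be the value that $\mathcal A(S,r)$ takes with probability greater than $1/2$ over $S\sim\mathcal D_\theta^n$. If there is no such value, put $v_r(\theta)=\bot$, which fits nothing.

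For fixed $r$ and $\theta$, the probability that two executions agree is at most the largest probability of a single output. Hence $\Pr[\mathcal A(S,r)\ne v_r(\theta)]$ is at most twice the probability that they disagree. By (3),
$$\Pr[\mathcal A(S,r)\ne v_r(\theta)]\le4\rho,\qquad\Pr[v_r(\theta)\text{ does not fit }\theta]\le\tfrac15 .\tag{5}$$

Call the level sets of $v_r$ *cells*, and call a cell *small* if its Gaussian measure is at most $2\bar\Phi(a)$. By (4), on at least half of any other cell the value of $v_r$ does not fit. So by (5), $\theta$ lies in a small cell with probability at least $1/2$.

Now draw $\theta'$ from the posterior distribution of $\theta$ given $S$, conditionally independently of $\theta$ and $r$. The triples $(\theta,S,r)$ and $(\theta',S,r)$ have the same law, so (5) gives
$$\Pr[v_r(\theta)\ne v_r(\theta')]\le8\rho .$$

The type of each example is visible from $\langle z,\mathbf e\rangle$, and test examples do not depend on $\theta$. The number $n'$ of signal examples is independent of $(\theta,r)$, and $n'\le8\epsilon n$ with probability at least $1/2$. Given $n'$, the vectors $\theta$ and $\theta'$ are standard Gaussians with correlation $\varrho=n's^2/(1+n's^2)$. In particular $1-\varrho^2\ge1/(1+n's^2)$.

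Apply Lemma A.4 to each small cell of positive measure. If the cell of $\theta$ has measure zero, then $\theta'$ leaves it almost surely. We obtain
$$8\rho\ge\frac12\cdot\frac12\cdot\frac1{14}\min\Big\{1,\ \frac{a}{2\sqrt{1+8\epsilon ns^2}}\Big\}.$$
For $\rho\le c$, this gives $n=\Omega(a^2\epsilon^{-1}\tau^{-2}\rho^{-2})$. Finally, $a^2=\Omega\big(dM/\log^2(1/(\epsilon\tau))\big)$ by the definition of $\omega$. ∎

## 7 Conclusion

Constraints on the weights of a large-margin classifier have a statistical cost under replicability. Nonnegativity costs a factor $1/\epsilon$, and semidefiniteness introduces a linear dependence on the order of the matrix.

Three questions remain. Theorem 1.3 does not cover the case in which both $N<KL\tau^{-2}$ and $Nd<KL\tau^{-8}$. We have not shown that its bounds can be attained in polynomial time. Finally, products of low-dimensional cones admit dimension-independent learners and semidefinite cones do not, and it would be interesting to find a geometric criterion that decides this for every family of cones.

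## Appendix A: Deferred Tools

**Lemma A.1 (Correlated Sampling [AS19]).** *Fix a $\sigma$-finite measure $\mu$ on a standard Borel space. From a single seed $r$ one can generate $Y(Q,r)\sim Q$ for every probability measure $Q\ll\mu$, so that*
$$\Pr_r[Y(Q,r)\ne Y(Q',r)]\le2\,d_{\rm TV}(Q,Q').$$

**Lemma A.2 (Poisson Processes).** *Consider Poisson processes with integrable intensities with respect to a fixed $\sigma$-finite measure $\mu$.*

1. *Their laws have a common $\sigma$-finite dominating measure. The laws with intensities $f$ and $f'$ are at total variation distance at most $\|\sqrt f-\sqrt{f'}\|_2$.*
2. *Suppose $\int|g|^jf\le\frac{j!}2\nu b^{j-2}$ for all integers $j\ge2$. Then the sum $X$ of $g$ over the process has mean $\int gf$, variance $\int g^2f\le\nu$, and*
$$\Pr[|X-\mathbf EX|\ge x]\le2\exp\Big(-\frac{x^2}{2(\nu+bx)}\Big).$$

*Proof.* The law has density $e^{-\int f}\prod_{l\le j}f(x_l)$ with respect to $\sum_j\mu^{\otimes j}/j!$. The Hellinger affinity of two such laws is therefore $\exp(-\frac12\|\sqrt f-\sqrt{f'}\|_2^2)$. Part 1 follows because the squared total variation distance is at most one minus the squared affinity.

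For part 2, Campbell's formula gives, for $|\gamma|<1/b$,
$$\log\mathbf Ee^{\gamma(X-\mathbf EX)}=\int(e^{\gamma g}-1-\gamma g)f\le\frac{\nu\gamma^2}{2(1-b|\gamma|)}.$$
This implies the stated Bernstein bound [BLM13, Chapter 2]. ∎

**Lemma A.3 (Hanson–Wright; see [Ver18]).** *Let $\xi_1,\dots,\xi_m\sim\mathcal N(0,\Sigma)$ be independent, with $\|\Sigma\|_{\rm op}\le b$, and let $Z$ have Frobenius norm at most $1$. Then*
$$\Pr\Big[\Big|\frac1m\sum_j\xi_j^\top Z\xi_j-\operatorname{tr}(\Sigma Z)\Big|\ge x\Big]\le2\exp\Big(-cm\min\Big\{\frac{x^2}{b^2},\frac xb\Big\}\Big).$$

**Lemma A.4 (Small Sets Expand).** *Let $\theta,\theta'$ be standard Gaussian vectors with correlation $\varrho\in[0,1)$, and let $X$ be a set of Gaussian measure $\bar\Phi(b)$, where $b\ge0$. Then*
$$\Pr[\theta'\notin X\mid\theta\in X]\ge\tfrac1{14}\min\big\{1,\ b\sqrt{1-\varrho^2}\big\}.$$

*Proof.* Borell's theorem [Bor85] states that halfspaces maximize $\Pr[\theta\in X,\ \theta'\in X]$ among sets of a given measure. So we may work in one dimension with $X=[b,\infty)$.

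Write $\theta'=\varrho\theta+\gamma g$, with $\gamma=\sqrt{1-\varrho^2}$ and $g$ an independent standard Gaussian. We have $\bar\Phi(b+\gamma)\le e^{-b\gamma}\bar\Phi(b)$. So given $\theta\ge b$, the event $\theta<b+\gamma$ has probability at least $\frac12\min\{1,b\gamma\}$. If also $g\le-1$, which has probability greater than $1/7$, then $\theta'<b$. ∎

## Appendix B: Details for Section 2

*Proof of Lemma 2.2.* Fix any distribution $\mathcal D$. The *ideal execution* runs Algorithm 1 with the same shared randomness, but with $\mathcal D$ in place of $S$. Its output does not depend on the sample. We show that the real execution agrees with it except with probability $\rho/4$, and then that it is accurate.

**Stability of the minimizer.** Fix a minimizer $\pi_{\mathcal D}$ of $F_{\mathcal D}$, and let $F^*_{\mathcal D}$ and $F_S^*$ be the two minimum values. Put
$$w_{\mathcal D}=w(\pi_{\mathcal D}),\qquad\Delta=w(\pi_S)-w_{\mathcal D},\qquad\bar F=\max\{F^*_{\mathcal D},\lambda\},\qquad\alpha=(\lambda\tau^2n)^{-1/2}\le1 .$$
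Let $X=\mathcal L_S(w_{\mathcal D})-\mathcal L_{\mathcal D}(w_{\mathcal D})$ and $\xi=\nabla\mathcal L_S(w_{\mathcal D})-\nabla\mathcal L_{\mathcal D}(w_{\mathcal D})$. Both are centered averages of $n$ independent terms.

We have $(\ell')^2=16\ell/\tau^2$. Since $\|w_{\mathcal D}\|^2\le\bar F/\lambda$, the loss of $w_{\mathcal D}$ on any example is at most $10\bar F/(\lambda\tau^2)$. Hence
$$\mathbf E\|\xi\|^2\le16\lambda\alpha^2\bar F,\qquad\mathbf EX^2\le10\alpha^2\bar F^2 .$$

Adding the optimality conditions of the two minimizers gives
$$\langle\nabla F_S(\pi_S)-\nabla F_{\mathcal D}(\pi_{\mathcal D}),\,\pi_S-\pi_{\mathcal D}\rangle\le0 .$$
Because $\nabla\mathcal L_S$ is monotone, this implies
$$\frac\lambda\kappa B_R(\pi_S,\pi_{\mathcal D})\le\|\xi\|\|\Delta\|-2\lambda\|\Delta\|^2\le\frac{\|\xi\|^2}{8\lambda}.$$
Taking expectations,
$$\mathbf E\,B_R(\pi_S,\pi_{\mathcal D})\le2\kappa\alpha^2\bar F/\lambda .\tag{6}$$

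Next, $F_S^*\le F_S(\pi_{\mathcal D})=F^*_{\mathcal D}+X$. In the other direction, convexity and the optimality of $\pi_{\mathcal D}$ give
$$F_S^*\ge F^*_{\mathcal D}+X+\langle\xi,\Delta\rangle+\lambda\|\Delta\|^2\ge F^*_{\mathcal D}+X-\frac{\|\xi\|^2}{4\lambda}.$$
Therefore
$$\mathbf E|F_S^*-F^*_{\mathcal D}|\le8\alpha\bar F .\tag{7}$$

**Agreement with the ideal execution.** If $F^*_{\mathcal D}>12\lambda$, the ideal execution returns $0$ in Step 4. By (7) and Markov's inequality, so does the real one, except with probability $16\alpha$.

Suppose instead that $F^*_{\mathcal D}\le12\lambda$. The executions can diverge in three ways.

- The threshold $\vartheta_1$ separates $F_S^*$ from $F^*_{\mathcal D}$. By (7), this has probability at most $96\alpha$.
- For some $j$, $V(\pi_S,r_j)\ne V(\pi_{\mathcal D},r_j)$. By (R3), (6), and Jensen's inequality, this has probability at most $5\sqrt\kappa\,\alpha$ for each $j$.
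- For some $j$, the threshold $\vartheta_2$ separates the true error $p$ of $V(\pi_{\mathcal D},r_j)$ from its empirical error $\hat p$. This vector is independent of $S$, so $\mathbf E|\hat p-p|\le\sqrt{p/n}$. If $p\le2\epsilon$, the probability is at most $(2/\epsilon)\sqrt{p/n}$. If $p>2\epsilon$, separation requires $|\hat p-p|\ge p/2$, which has probability at most $2/\sqrt{pn}$. Both bounds are at most $3\alpha$.

The total is at most $96\alpha+T(5\sqrt\kappa+3)\alpha\le\rho/4$, by the choice of $n$. A bound of $\rho/2$ already suffices for $\rho$-replicability, and for the accuracy argument that follows.

**Accuracy.** Suppose $\mathcal D$ has margin $\tau$ in $C$. The parameter given by (R1) has zero loss, so $F^*_{\mathcal D}\le4\lambda$, and the ideal execution passes Step 4. Since $\ell(u)\ge1/4$ for $u\le\tau/4$,
$$\Pr[\langle w_{\mathcal D},z\rangle\le\tau/4]\le16\lambda=\epsilon/8 .$$
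By (R2), each $V(\pi_{\mathcal D},r_j)$ has expected error at most $\epsilon/4$. So it has error at most $\epsilon/2$ with probability at least $1/2$, independently over $j$.

Thus, except with probability $2^{-T}\le\rho/2$, the ideal execution returns a vector of error at most $\vartheta_2\le\epsilon$. The real execution therefore succeeds with probability at least $1-\rho$. ∎

## Appendix C: Details for Algorithm 3

*Proof of Lemma 4.1.* We first find a set $\mathcal T\subseteq C_i$ of vectors of norm at most $\sqrt d$, with two properties:

- $\mathcal T$ has a $(\tau/8)$-net $U_i\subseteq\mathcal T$ of size at most $(1+32\sqrt d/\tau)^d$.
- Every $w\in C_i$ with $\|w\|\le1$ is the mean of a random $Y\in\mathcal T$ with $\mathbf E\,e^{|\langle Y,z\rangle|/11}\le2$ for all $\|z\|\le1$.

If $C_i$ lies in a space of dimension at most $d$, let $\mathcal T$ be its intersection with the unit ball, and let $Y=w$.

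If $C_i$ is a semidefinite cone, let $\mathcal T=\{\xi\xi^\top:\|\xi\|^2\le\sqrt d\}$. The map $\xi\mapsto\xi\xi^\top$ is $2d^{1/4}$-Lipschitz on this ball, so the volumetric bound gives the net. Given $W=\sum_j\mu_ju_ju_j^\top$ with orthonormal $u_j$ and $\|W\|\le1$, take
$$Y=\xi\xi^\top,\qquad\xi=\sum_j\sigma_j\sqrt{\mu_j}\,u_j,$$
with independent uniform signs $\sigma_j$. Then $\|\xi\|^2=\operatorname{tr}W\le\sqrt d$ and $\mathbf EY=W$.

For $\|Z\|\le1$, the variable $f=\langle Y,Z\rangle$ is a quadratic polynomial in the signs, and
$$\mathbf Ef^2=\langle W,Z\rangle^2+2\sum_{j\ne l}\mu_j\mu_l(u_j^\top Zu_l)^2\le3 .$$
Bonami's inequality [OD14, Chapter 9] states that $\|f\|_j\le(j-1)\|f\|_2$ for such polynomials and $j\ge2$. Hence $\|f\|_j\le2j$ for all integers $j\ge1$, and
$$\mathbf E\,e^{|f|/11}\le\sum_{j\ge0}(2e/11)^j\le2 .$$

In both cases, move $Y$ to a nearest point of $U_i$. The mean changes by at most $\tau/8$, and the exponential moment stays below $3$. Then mix the resulting law with the uniform distribution on $U_i$, giving the latter weight $\gamma=\tau e^{-\sqrt d}/16$. The mean changes by at most a further $2\gamma\sqrt d\le\tau/8$, and the exponential moment grows by at most $\gamma e^{\sqrt d}\le1$. Every atom now has probability at least $\gamma/|U_i|\ge e^{-k}$, for some $k=O(d\log(d/\tau))$. ∎

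## Appendix D: Details for Section 6

*Proof of Lemma 6.1.* Let $\theta_i^+$ be the positive part of the $i$-th block of $\theta$. It is nonzero almost surely, because the block is traceless. Put $u_i=\theta_i^+/\|\theta_i^+\|$ and
$$w=\frac1{\sqrt N}\sum_i\big(u_i+(1-\langle u_i,\mathbf e_i\rangle)\,\mathbf e_i\big).$$
Then $w$ lies in the cone, $\|w\|\le\sqrt2$, and $\langle w,\mathbf e_i\rangle=N^{-1/2}$ for every $i$. Since $\sum_i\zeta_i=0$ and $\|\zeta\|\le1$, every test example has $\langle w,z\rangle=s$ and $\|z\|\le2$.

For signal examples, consider
$$f(\theta)=\frac{\langle w,\theta\rangle}{\sqrt D}=\frac1{N\sqrt{D_0}}\sum_i\|\theta_i^+\| .$$
By symmetry, $\mathbf E\|\theta_i^+\|\ge\frac12\mathbf E\|\theta_i\|\ge0.39\sqrt{D_0}$. Taking the positive part is $1$-Lipschitz, so $f$ is $D^{-1/2}$-Lipschitz. By Gaussian concentration, $f(\theta)\ge3/8$ and $\|\theta\|\le2\sqrt D$, except with probability $2e^{-cD}$.

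Fix such a $\theta$. Except with probability $2e^{-c\tau^2D}$ over $g$, we have $\langle w,g\rangle/\sqrt D\ge-s/8$ and $\|g\|\le2\sqrt D$. In that case
$$\langle w,z\rangle\ge\frac{3s}8-\frac s8-\frac s8=\frac s8,\qquad\|z\|\le5 .$$
Condition $\mathcal D_\theta$ on these last two inequalities, which all test examples satisfy. The result has margin at least $s/(40\sqrt2)\ge\tau$ with respect to $w/\|w\|$. ∎

*Proof of Lemma 6.2.* Let $b_i=t_i-1/N$. Since $t$ is a probability vector, $\|b\|_1\le2$ and $\|t\|_2^2=1/N+\|b\|_2^2$.

On a test example with support size $k$, we have $\langle v,z\rangle=s/\sqrt N+\langle\sigma,b\rangle/\sqrt k$. So $v$ errs exactly when
$$\langle\sigma,b\rangle\le-h_k,\qquad h_k=s\sqrt{k/N}.$$
Conditioned on $k=N$, the error is at most $8\epsilon$. Conditioned on any allowed $k$, it is at most $8J\epsilon$.

*Case 1: $64J\epsilon\ge1$.* We use only $k=N$. Since $\mathbf E\langle\sigma,b\rangle^4\le3\|b\|_2^4$, the Paley–Zygmund inequality and symmetry give
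$$\Pr[\langle\sigma,b\rangle\le-\|b\|_2/2]\ge3/32>8\epsilon .$$
Hence $\|b\|_2^2\le4s^2\le256J\epsilon s^2$.

*Case 2: $64J\epsilon<1$.* Let $n_k$ be the number of indices with $|b_i|\ge h_k$. The support of $\sigma$ contains such an index with probability at least $1-e^{-kn_k/N}\ge\frac12\min\{1,kn_k/N\}$.

Given such a support, fix one such index. With probability at least $1/4$, its term in $\langle\sigma,b\rangle$ is at most $-h_k$ and the remaining terms have a nonpositive sum. Thus $\min\{1,kn_k/N\}\le64J\epsilon<1$. It follows that $n_N=0$, and that $n_kh_k^2\le64J\epsilon s^2$ for every allowed $k$.

The indices with $h_k\le|b_i|<\sqrt2\,h_k$ contribute at most $2n_kh_k^2$ to $\|b\|_2^2$. Those below the smallest threshold $h_{\min}=s\,2^{-(J-1)/2}$ contribute at most $h_{\min}\|b\|_1$. Hence $\|b\|_2^2\le2h_{\min}+128J^2\epsilon s^2$.

In both cases the lemma follows from $s=60\tau$, $\ h_{\min}\le s/\sqrt N+s\epsilon\tau$, and $J=O(\log(1/(\epsilon\tau)))$. ∎
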